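\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\F}{\overline{F}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{rem}{Remark}[section]

\begin{document}

\title{The DFR property in FIFO queues: counterexamples with several servers and sharp conditions with one}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bad\'{\i}a and Sang\"{u}esa proved that the stationary number of customers waiting in a FIFO single server queue has decreasing failure rate (DFR) in two cases: NWUE interarrival times with DFR service times, and Poisson arrivals with IMRL service times. We show that both statements are false for every number $c\geq 2$ of servers. The first fails in a light traffic example, in which the waiting time is not DFR either. The second fails at every load in $(1/c,1)$, where the queue length can have arbitrarily many modes. For one server, DFR is the largest class of service distributions closed under residual lives for which the first statement holds. Also for one server, with positive interarrival times, the waiting time is DFR for all IMRL service times giving a stable queue if and only if the renewal function of the arrivals is convex.
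\end{abstract}

\section{Introduction}

A waiting time has decreasing failure rate (DFR) when the wait still to come grows, stochastically, with the time already spent waiting. In single server queues this property passes from the service times to the delays. Building on Szekli \cite{sz86}, Shanthikumar \cite{sh} proved that the stationary waiting time $T$ of a GI/GI/1 queue with DFR service times is DFR. He also proved that, for Poisson arrivals, service times with increasing mean residual life (IMRL) suffice.

Bad\'{\i}a and Sang\"{u}esa \cite{BS} carried these results over to $L^{*}$, the stationary number of waiting customers, through a preservation theorem for counting processes stopped at a DFR time (see also \cite{BS08,BS12}). They showed that $L^{*}$ is discrete DFR in a FIFO single server queue under either of the following assumptions \cite[Corollaries 4.2 and 4.3]{BS}.
\begin{description}
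\item{(I)} The interarrival times are new worse than used in expectation (NWUE) and the service times are DFR.
\item{(II)} The arrivals are Poisson and the service times are IMRL.
\end{description}

Our purpose is to find the limits of these two results. The step from $T$ to $L^{*}$ uses the distributional Little's law \cite{hn}, which applies to the waiting room whatever the number of servers. It is therefore natural to ask whether (I) and (II) suffice for several servers, and whether, for one server, they are special cases of a result with NWUE arrivals and IMRL services. The closest work on several servers known to us is Szekli \cite{sz87}, which concerns complete monotonicity of the waiting time density when the service density is completely monotone (see also de Smit \cite{ds}). The service times in our counterexamples are not of that kind, and we do not use those papers.

All the answers are negative. In Theorem \ref{main} we construct, for every $c\geq 2$, a lightly loaded queue with $c$ servers which satisfies (I), and in which the failure rate of $L^{*}$ is strictly increasing on $\{1,\dots,m\}$, with $m$ as large as we wish. Given $T>0$, the waiting time in this queue has coefficient of variation smaller than one. Thus Shanthikumar's theorem fails as soon as there is a second server. In Theorem \ref{modes} we show that under (II), for every $c\geq2$ and every load in $(1/c,1)$, $L^{*}$ can have arbitrarily many modes. The last section returns to one server. Corollary \ref{largest} shows that DFR cannot be replaced in (I) by any larger class closed under residual lives, IMRL in particular. Theorem \ref{convex} determines the positive interarrival times for which all IMRL service times give a DFR waiting time: they are those with a convex renewal function. For these arrivals $L^{*}$ is discrete DFR too, which extends the result under (II). We do not settle the case of several servers with Poisson arrivals and DFR service times.

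Section 2 collects the definitions and the known results that we need.

\section{Preliminaries}

For a nonnegative random variable $X$ we write $F_X$ for its distribution function, $\F_X:=1-F_X$, and $U_X:=\sum_{n\geq1}F_X^{*n}$ for its renewal function. If $0<E[X]<\infty$, then $X^{e}$ denotes a random variable with the equilibrium density $\F_X/E[X]$. The residual life of $X$ at $t\geq0$ is the law of $X-t$ given $X>t$, provided that $\F_X(t)>0$. The symbols $\leq_{ST}$ and $=_{ST}$ stand for the usual stochastic order and equality in law. Monotonicity is meant in the weak sense unless we say otherwise.

\begin{defn} A nonnegative random variable $X$ with finite positive mean is
\begin{enumerate}
\item DFR if $\F_X$ is positive and log-convex on $[0,\infty)$;
\item DFR in average (DFRA) if $-t^{-1}\log\F_X(t)$ is decreasing;
\item new worse than used (NWU) if $\F_X(s+t)\geq\F_X(s)\F_X(t)$ for $s,t\geq0$;
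\item IMRL if $E[X-t\,|\,X>t]$ is increasing or, equivalently, if $X^{e}$ is DFR;
\item NWUE if $X\leq_{ST}X^{e}$.
\end{enumerate}
A random variable $L$ with values in $\{0,1,\dots\}$ is discrete DFR (d-DFR) if its failure rate $P(L=n)/P(L\geq n)$ is decreasing, that is, if $P(L\geq n)$ is log-convex in $n\geq0$.
\end{defn}

\begin{rem}\label{classes} The following facts are standard (see \cite{mo}).
\begin{enumerate}
\item DFR $\Rightarrow$ DFRA $\Rightarrow$ NWU $\Rightarrow$ NWUE, and DFR $\Rightarrow$ IMRL $\Rightarrow$ NWUE. An NWUE variable satisfies $E[X^2]\geq 2E^2[X]$.
\item Sums and mixtures of log-convex functions are log-convex. The DFR and IMRL classes are closed under finite mixtures and under residual lives.
\item If $L$ is d-DFR, then $P(L=n)$ is decreasing in $n$.
\end{enumerate}
\end{rem}

We deal with FIFO GI/GI/$c$ queues. The generic interarrival time $A$ is strictly positive, the generic service time $B$ is nonnegative, and both have finite positive means. We put $\lambda:=1/E[A]$ and $\varphi(s):=E[e^{-sA}]$, and $S_n$ is the sum of $n$ interarrival times ($S_0=0$). The queue is stable if its load $\rho:=\lambda E[B]/c$ is smaller than one. The stationary waiting time $T$ is then the limit in law of the successive waiting times in the initially empty system \cite{kw}, and $L^{*}$ is the time stationary number of customers waiting, those in service excluded. Generic variables such as $T$, $A$, $A^e$, $B$, $S_n$ are taken independent when they appear in one expression.

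Customers leave the waiting room in their order of arrival, and their waits do not depend on later arrivals. Hence the distributional Little's law \cite{hn} gives, for every $c$ and $n\geq1$,
\begin{equation}\label{little}
P(L^{*}\geq n)=P(T>A^{e}+S_{n-1})=\lambda\int_0^\infty\F_A(u)\,E[\F_T(u+S_{n-1})]\,du .
\end{equation}

\begin{rem}\label{known} Three further results will be needed in Section 5.
\begin{enumerate}
\item The sum of an independent geometric number, with values in $\{1,2,\dots\}$, of i.i.d.\ DFR random variables is DFR \cite{sh}.
\item If $\psi$ is a DFR survival function with $\psi(0)=1$, then $E[\psi(S_n)]$ is log-convex in $n\geq0$ (\cite{BS08}, or \cite[Corollary 3.1]{BS}).
\item Let $(X_i)$ and $(Y_i)$ be independent i.i.d.\ sequences of nonnegative variables, and $Z_n:=\sum_{i=1}^n(X_i-Y_i)$. Let $J$ be independent of them, with $P(J\geq n)=p^n$, $0<p\leq1$. For $x\geq 0$ put
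\begin{equation}\label{ladder}
h(x):=\sum_{n\geq0}p^{n+1}E\left[\F_{X_1}(x+Y_{n+1}-Z_n);\ Z_0,\dots,Z_n\leq0\right].
\end{equation}
Then $\sup_{0\leq n\leq J}Z_n$ is distributed as the sum of $N$ i.i.d.\ ladder heights with survival function $h/h(0)$, where $N$ is independent of them and $P(N\geq j)=h(0)^j$ (see \cite[Ch.\ XII]{fe}). In particular, its survival function lies between $h$ and $h+h(0)^2$.
\end{enumerate}
\end{rem}

\section{Failure of the DFR property with several servers and DFR service times}

Throughout this section $c\geq2$ is fixed and $a$ is a large parameter. Limits are taken as $a\to\infty$, and constants depend only on $c$. Put
\[\mu:=9/10,\qquad y:=4a/3,\qquad M:=e^{13ca}.\]
The service time has failure rate $1$ up to age $a$, and $\mu$ afterwards:
\begin{equation}\label{defB}
\F_B(t)=\exp\{-\min(t,a)-\mu(t-a)_+\}.
\end{equation}
Each interarrival time is, independently, of one of three types:
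\begin{equation}\label{defA}
\begin{array}{lll}
\hbox{short:}&\hbox{exponential with rate }9c,&\hbox{with probability }1/9;\\
\hbox{medium:}&\hbox{uniform on }[y,y+1],&\hbox{with probability }a^{-2};\\
\hbox{long:}&\hbox{exponential with mean }M,&\hbox{with probability }8/9-a^{-2}.
\end{array}
\end{equation}
A \emph{burst} is a maximal run of customers separated by short interarrival times.

The idea is that a burst occasionally meets one old, and therefore slow, customer left over from the previous burst. When this customer leaves, its server returns to fast customers, so that service speeds up while the others wait. The remaining servers will have cleared the rest of the previous burst, and this is why no other effect hides the speed-up. We first check the assumptions on the input.

\begin{lemma}\label{input}
For large $a$ the queue is stable, $B$ is DFR, and $A$ is both IMRL and DFRA.
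\end{lemma}
{\bf Proof:} Clearly $B$ is DFR, $E[B]\leq1/\mu$ and $E[A]\to\infty$. Let $R:=-\log\F_A$, $r:=R'$ and $e(t):=E[A-t\,|\,A>t]$. By 2 in Remark \ref{classes}, $R$ is concave on $[0,y]$ and on $[y+1,\infty)$.

Thus $e(\cdot)$ is increasing on $[y+1,\infty)$. For $t\leq y+1$ we have
\[r(t)\geq c\exp(-12ca-9c),\qquad e(t)\geq\int_{y+1}^\infty\F_A(u)\,du\geq M/2 .\]
Hence $e'(t)=r(t)e(t)-1>0$ almost everywhere on $[0,y+1]$, and $A$ is IMRL.

For the DFRA property we need $R(t)-tr(t)\geq0$ almost everywhere. On $[0,y]$ this follows from concavity and $R(0)=0$. On $[y,y+1]$, and immediately to the right of $y+1$, we have $tr(t)=O(1/a)$ and $R(t)\to\log(9/8)$ uniformly. Beyond $y+1$ the function $R(t)-tr(t)$ is increasing, by concavity. $\quad\Box$

\medskip
Next we solve an idealized model exactly. In it there is a single burst, whose customers have exponential service times of rate $1$. In case $i=0$ the burst finds the system empty. In case $i=1$ it finds one \emph{slow} customer, whose remaining service time is exponential with rate $\mu$. Let $G_i(x)$ be $8/9$ times the expected number of customers of the burst who wait longer than $x$.

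\begin{lemma}\label{burst}
There are constants $0<K_0$, $0<K_2$, $K_1\in\mathbb{R}$ and $3/2<\eta<\theta$ such that
\[G_0(x)=K_0e^{-\eta x},\qquad G_1(x)=K_1e^{-\eta x}-K_2e^{-\theta x},\qquad x\geq0 .\]
\end{lemma}
{\bf Proof:} The first customer arrives at time $0$ and does not wait, as $c\geq2$. The later arrivals of the burst are distributed as a Poisson process of rate $c$, stopped at an independent exponential time of rate $8c$. For $k\geq0$, let $u_k$ be the expected time, before this stopping, with $c+k$ customers in the system and the slow one among them. Let $v_k$ be the same quantity with no slow customer. The initial state has at most $c$ customers, so the balance equations for $k\geq1$ are
\begin{eqnarray*}
(10c-1+\mu)u_k&=&cu_{k-1}+(c-1)u_{k+1},\\
10c\,v_k&=&cv_{k-1}+cv_{k+1}+\mu u_{k+1}.
\end{eqnarray*}
The characteristic polynomial of the second is $p_0(z):=c(z^2-10z+1)$, and that of the first is $p_1(z):=p_0(z)-z(z-1/10)$. Both are convex quadratics, positive at $1/10$ and negative at $1$. Thus $p_0$ and $p_1$ have roots $\sigma=5-\sqrt{24}$ and $\tau$, respectively, in $(1/10,1)$, and their other roots exceed $1$. Put $d:=\tau+\mu-1>0$. Since $p_0(\tau)=\tau d>0$, we have $\tau<\sigma$. The sequences $u_k$ and $v_k$ are bounded, and therefore, for some constant $C$,
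\begin{equation}\label{uv}
u_k=u_0\tau^k,\qquad v_k=C\sigma^k-\frac{\mu\tau}{d}\,u_0\tau^k,\qquad k\geq0 .
\end{equation}
In case $i=0$ we have $u_0=0$ and $C=v_0>0$. In case $i=1$ we have $u_0>0$.

A customer who finds $c+k$ others waits for $k+1$ departures. Let $D'(x)$ and $D(x)$ count the departures in $[0,x]$ from $c$ permanently busy servers, with and without the slow customer initially present. Then
\begin{equation}\label{Gi}
G_i(x)=\frac{8c}{9}\sum_{k\geq0}\left[u_kP(D'(x)\leq k)+v_kP(D(x)\leq k)\right].
\end{equation}
Put $\eta:=c(1-\sigma)>3/2$ and $\theta:=\mu+(c-1)(1-\tau)=c(1-\tau)+d>\eta$. We have $E[z^{D(x)}]=e^{-c(1-z)x}$. Conditioning on the departure time of the slow customer,
\begin{eqnarray*}
E[\tau^{D'(x)}]&=&e^{-(c-1)(1-\tau)x}\left(e^{-\mu x}+\int_0^x\mu e^{-\mu s}\,\tau e^{-(1-\tau)(x-s)}ds\right)\\
&=&\frac{\mu\tau}{d}\,e^{-c(1-\tau)x}-\frac{(1-\tau)(1-\mu)}{d}\,e^{-\theta x}.
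\end{eqnarray*}
Insert (\ref{uv}) in (\ref{Gi}) and use $\sum_kz^kP(D\leq k)=E[z^D]/(1-z)$. The terms in $e^{-c(1-\tau)x}$ cancel, leaving
\[G_i(x)=\frac{8c}{9}\left(\frac{C}{1-\sigma}\,e^{-\eta x}-\frac{(1-\mu)u_0}{d}\,e^{-\theta x}\right).\quad\Box\]

\medskip
To compare the actual queue with this model we need a tail bound which is uniform in $a$. It says that $T$ has a lighter tail than a single service time, something impossible with one server.

\begin{lemma}\label{moment}
For large $a$, $E[e^{3T/2}]\leq4$.
\end{lemma}
{\bf Proof:} Start from the empty system. Let $T_j$ be the wait of customer $j$, and $A_j$ the time between arrivals $j$ and $j+1$. Let $C_j\geq0$ be the time from the start of service $j$ until some server is not occupied by customers $1,\dots,j$. Then
\[T_{j+1}=(T_j+C_j-A_j)_+,\]
and $A_j$ is independent of $(T_j,C_j)$. Given the history up to the start of service $j$, the remaining service times are independent, with failure rates at least $\mu$. So $C_j$ is conditionally dominated by an exponential variable of rate $c\mu\geq9/5$, and $E[e^{3C_j/2}\,|\,T_j]\leq6$. Also, $\varphi(3/2)\leq1/9+a^{-2}+1/M\leq1/8$. Hence
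\[E[e^{3T_{j+1}/2}]\leq1+\tfrac34E[e^{3T_j/2}].\]
By induction these expectations are at most $4$, and Fatou's lemma concludes the proof. $\quad\Box$

\begin{prop}\label{expansion}
There are numbers $K=K(a)\to K_0$ and $0<\varepsilon=\varepsilon(a)\to0$ such that
\begin{equation}\label{exp}
\F_T(x)=Ke^{-\eta x}-\varepsilon e^{-\theta x}+\Delta(x),\qquad\sup_{x\geq0}e^{x/100}|\Delta(x)|=o(\varepsilon).
\end{equation}
\end{prop}
{\bf Proof:} Tag a customer in the stationary queue, and let $T$ be its wait. Let $J$ be the number of its predecessors in its burst, and $V$ the time from the start of the burst to its arrival. Then
\[P(J=j)=\tfrac89\,9^{-j},\qquad P(V>t)=\tfrac19e^{-8ct}.\]
Let $Y$ be the interarrival time which precedes the burst, so that $P(Y<y)\leq y/M$. Let $T'$ be the wait of the last customer before the burst. The event $\{J=j\}$ involves only the last $j+1$ interarrival times. Therefore the earlier input, the variable $Y$ and the input of the burst are independent, and $T'=_{ST}T$.

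We classify the state found by the burst. Let $\Omega_0$ be the event that the system is empty, $\Omega_1$ the event that it contains exactly one customer and this customer has been in service for at least $a$ time units, and $\Omega_2$ the remaining event.

When the last customer before the burst enters service, at most $c$ customers from earlier bursts are present, and all are in service. Conditionally on the past, they stay for a further time $z$ independently, each with probability at most $e^{-\mu z}$. If $Y\geq y$ and $T'\leq a/3$, those who stay until the burst have been served for at least $a$ time units, so that $\Omega_2$ requires two of them to stay. Thus, by Lemma \ref{moment},
\begin{eqnarray}
P(\Omega_2)&\leq&y/M+c^2e^{-2\mu a}+cE[e^{-\mu(y-T')};\,T'>a/3]\nonumber\\
&\leq&y/M+c^2e^{-2\mu a}+ce^{-\mu a}E[e^{3(T'-a/3)/2}]=O(e^{-1.4a}).\label{om2}
\end{eqnarray}
The last term of the first line also covers the event $T'>y$, on which the integrand exceeds $1$. In the same way, $P(\Omega_1)\leq y/M+4ce^{-\mu y}\to0$.

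On the other hand, the burst finds a nonempty system if $Y$ is medium and the last customer before it has service time larger than $y+1$. This has probability $\frac98a^{-2}e^{-1.3a-0.9}$. By (\ref{om2}), for large $a$,
\begin{equation}\label{om1}
P(\Omega_1)\geq a^{-2}e^{-1.3a-0.9}.
\end{equation}

Write each service time in the burst as $\min(\xi,a)+(\xi-a)_+/\mu$, with $\xi$ exponential of rate $1$. On $\Omega_0\cup\Omega_1$, let $\widetilde T$ be the wait of the tagged customer when these service times are replaced by the corresponding $\xi$. On $\Omega_2$ put $\widetilde T:=0$. Given $\Omega_1$, the customer found by the burst has an exponential remaining service time of rate $\mu$. Since a burst has more than $j$ customers with probability $9^{-j}=\frac98P(J=j)$, we obtain
\[P(\widetilde T>x)=P(\Omega_0)G_0(x)+P(\Omega_1)G_1(x)=Ke^{-\eta x}-\varepsilon e^{-\theta x},\]
where $K:=P(\Omega_0)K_0+P(\Omega_1)K_1\to K_0$ and $\varepsilon:=P(\Omega_1)K_2\to0$.

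The replacement changes nothing during the first $a$ time units of the burst. Hence $T=\widetilde T$ outside $\Omega_2\cup\{V+T\geq a\}$, and $\Delta:=\F_T-\F_{\widetilde T}$ satisfies
\[|\Delta(x)|\leq P(\Omega_2)+P(V\geq0.1a)+P(T\geq0.9a)=O(e^{-1.35a}).\]
Lemmas \ref{burst} and \ref{moment} also give $|\Delta(x)|=O(e^{-3x/2})$. The geometric mean of these two bounds, with weights $99/100$ and $1/100$, is $O(e^{-1.33a}e^{-x/100})$. Finally, $e^{-1.33a}=o(\varepsilon)$ by (\ref{om1}). $\quad\Box$

\medskip
The negative coefficient in (\ref{exp}) yields our main result.

\begin{theorem}\label{main}
Let $c\geq2$ and $m\geq1$ be integers. For all large $a$, the FIFO GI/GI/$c$ queue defined by (\ref{defB}) and (\ref{defA}) is stable and has the following properties.
\begin{description}
\item{a)} The service times are DFR. The interarrival times are IMRL and DFRA, and hence NWU and NWUE.
\item{b)} $E[T^2\,|\,T>0]<2E^2[T\,|\,T>0]$. In particular, $T$ is neither DFR nor IMRL.
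\item{c)} $P(L^{*}\geq n)P(L^{*}\geq n+2)<P^2(L^{*}\geq n+1)$ for $n=1,\dots,m$. In particular, $L^{*}$ is not d-DFR.
\end{description}
\end{theorem}
{\bf Proof:} Stability and a) are Lemma \ref{input}. For the rest, suppose that
\begin{equation}\label{tj}
t_j=K\alpha s^j-\varepsilon\beta r^j+o(\varepsilon),\qquad j=0,1,2,
\end{equation}
where $\alpha,\beta,s,r$ have finite positive limits and $\lim s\neq\lim r$. Then, for large $a$,
\begin{equation}\label{det}
t_0t_2-t_1^2=-K\varepsilon\alpha\beta(s-r)^2+o(\varepsilon)<0 .
\end{equation}

By (\ref{exp}), the numbers $t_0=P(T>0)$, $t_1=E[T]$ and $t_2=E[T^2]/2$ satisfy (\ref{tj}) with $\alpha=\beta=1$, $s=1/\eta$ and $r=1/\theta$. This proves the inequality in b). The residual life of $T$ at $0$ is therefore not NWUE, and the rest of b) follows from Remark \ref{classes}.

Now fix $n\geq1$. By (\ref{little}) and (\ref{exp}), the numbers $t_j=P(L^{*}\geq n+j)/\lambda$ satisfy (\ref{tj}) with
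\[s=\varphi(\eta),\qquad r=\varphi(\theta),\qquad\alpha=\frac{1-s}{\eta}\,s^{n-1},\qquad\beta=\frac{1-r}{\theta}\,r^{n-1}.\]
As $\varphi(u)\to c/(9c+u)$ for every $u>0$, and $\eta\neq\theta$, (\ref{det}) gives c). $\quad\Box$

\begin{rem} The load of these queues tends to $0$ as $a\to\infty$, and the inequalities in b) and c) hold by a small margin. Their interarrival times are not DFR. We do not know whether $L^{*}$ must be d-DFR when $c\geq2$ and both $A$ and $B$ are DFR, even if $A$ is exponential.
\end{rem}

\section{Examples with Poisson arrivals and IMRL service times}

Under (II) the failure is much larger, and it occurs at high loads as well. We use the fact, familiar from the study of heavy tails \cite{wh}, that long services make a multiserver queue behave for a while as a queue with fewer servers. Here the single remaining server will be critically loaded, so that the queue length stays near the value at which an atom of the service distribution has left it.

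\begin{lemma}\label{atoms}
For every $m\geq1$ there is a strictly positive, unbounded IMRL random variable $H$ with atoms at $1,\dots,m$.
\end{lemma}
{\bf Proof:} Let $r(t):=1+\#\{j\in\{1,\dots,m\}:j>t\}$ and
\[\F_H(t):=\frac{r(t)}{m+1}\exp\left(-\int_0^tr(u)\,du\right).\]
This is a survival function with $\F_H(0)=1$ and jumps at $1,\dots,m$. Its mean residual life is $1/r(t)$, which is increasing. $\quad\Box$

\begin{theorem}\label{modes}
Let $c\geq2$, $1/c<\rho<1$, $m\geq1$ and $R>1$. There are a FIFO M/GI/$c$ queue with load $\rho$ and IMRL service times, and integers $0<n_1<n_1'<n_2<\dots<n_m'<n_{m+1}$, such that
\[P(L^{*}=n_j')>R\max\{P(L^{*}=n_j),P(L^{*}=n_{j+1})\},\qquad j=1,\dots,m.\]
In particular, $L^{*}$ has at least $m$ modes and is not d-DFR.
\end{theorem}
{\bf Proof:} Take $H$ as in Lemma \ref{atoms} and a large integer $k$. We superpose two independent Poisson streams. \emph{Small} customers arrive at rate $k$ and have exponential service times of rate $k$. \emph{Large} customers arrive at rate $\nu:=(c\rho-1)/E[H]$ and have service times distributed as $H$. The result is an M/GI/$c$ queue with load $\rho$, whose service time is IMRL by 2 in Remark \ref{classes}. We claim that there is $p>0$ such that, for all large $k$,
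\begin{equation}\label{spike}
P(|L^{*}-jk|\leq k^{2/3})\geq p,\qquad j=1,\dots,m .
\end{equation}
This suffices. Indeed, some $n_j'$ within $k^{2/3}$ of $jk$ then has probability at least $p/(3k^{2/3})$, while for $j=1,\dots,m+1$ some integer $n_j$ in $[(j-\frac34)k,(j-\frac14)k]$ has probability at most $3/k$.

To prove (\ref{spike}), consider the stationary queue at time $0$. By Little's formula the mean number of busy servers is $c\rho$, so some server is idle with probability at least $1-\rho$. By the same formula, the mean number of large customers in service with remaining service time above $s$ is $\nu E[(H-s)_+]$. Choose $s$, independently of $k$, so that this is at most $(1-\rho)/2$. Fix $j$, put $t:=s+m+3$, and consider the following events.
\begin{description}
\item{$\Omega$:} At time $0$ some server is idle, and no large customer has remaining service time above $s$.
\item{$\Omega'$:} Exactly $c$ large customers arrive in $(0,t]$. The first $c-1$ arrive in $(s,s+1)$ and have service times above $t$. The last one arrives at a time $w\in(s+1,s+2)$ and has service time $j$.
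\end{description}
They are independent, $P(\Omega)\geq(1-\rho)/2$, and $P(\Omega')$ is positive and does not depend on $k$.

After time $0$ we drive the small customers by two independent Poisson processes of rate $k$. The process $\Pi_1$ gives their arrivals. A point of $\Pi_2$ ends one small service whenever there is one in progress, and any other simultaneous small services use further independent clocks. Put
\[\Gamma:=\max_{i=1,2}\ \sup_{u\leq t}|\Pi_i(u)-ku| .\]
By Kolmogorov's inequality $P(\Gamma\leq k^{3/5})\to1$. Thus the event $\Omega\cap\Omega'\cap\{\Gamma\leq k^{3/5}\}$ has probability bounded away from $0$ for large $k$, and we argue on it.

Let $Q(u)$ be the number of small customers present at time $u$, and let $w'$ be the time at which the large customer who arrived at $w$ enters service. Before $\min(w',t)$, fewer than $c$ large customers are in service, so a small service is in progress whenever $Q>0$. As $Q(0)<c$ and the increments of $\Pi_1-\Pi_2$ are at most $4\Gamma$ in absolute value, we get $Q\leq c+4\Gamma$ up to time $\min(w',t)$. The small customers who arrive after $w$ cannot start before $w'$, and so
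\[k(\min(w',t)-w)-2\Gamma\leq c+4\Gamma .\]
For large $k$ this gives $w'<w+1$, and hence $w'+j<t$.

During $[w',w'+j)$ all the servers hold large customers, so that
\[|Q(w'+j)-jk|\leq c+6\Gamma .\]
During $[w'+j,t]$ exactly one server is available to the small customers. Then $Q$ follows the increments of $\Pi_1-\Pi_2$, without reaching $0$. Therefore $|Q(t)-jk|\leq c+10\Gamma$. The number waiting at time $t$ is $Q(t)-1$, and (\ref{spike}) follows by stationarity. $\quad\Box$

\section{Sharp conditions in single server queues}

From now on $c=1$. Our first result restricts the service times that can appear in (I), even if the interarrival times are only allowed to be mixtures of two exponentials. Such mixtures are DFR, and hence NWUE.

\begin{theorem}\label{concave}
Let $B$ be strictly positive, with finite mean. Suppose that $L^{*}$ is d-DFR in every stable FIFO GI/GI/1 queue with service time $B$ whose interarrival time is a mixture of two exponentials. Then $U_B$ is concave on $[0,\infty)$.
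\end{theorem}
{\bf Proof:} We only use that $P(L^{*}=n)$ is decreasing, and we take three limits.

{\it Step 1: isolating a burst.} Fix $\kappa,\gamma>0$. Let $A$ be short (exponential with rate $\kappa+\gamma$) with probability $\kappa/(\kappa+\gamma)$, and long (exponential with mean $M$) otherwise. A burst is then distributed as one customer at time $0$, followed by a Poisson process of rate $\kappa$ stopped at an independent exponential time $\zeta$ of rate $\gamma$. Let $\ell_n(\gamma)$ be the expected total time with $n$ customers in the system, when a single burst feeds an empty system.

Let $W_i$ be the total work of burst $i$, and $M\xi_i$ the long interarrival time which follows it. The queue regenerates when a burst finds it empty. Fix $M_0>E[W_1]$ and let
\[N:=\inf\Big\{j\geq 1:\sum_{i\leq j}(W_i-M_0\xi_i)<0\Big\},\]
a stopping time with finite mean. The server is busy during every long interarrival time of a cycle except the last. So, for $M\geq M_0$, the first cycle has at most $N$ bursts, and its busy time is at most $\sum_{i\leq N}W_i$, which is integrable by Wald's identity. Moreover, the cycle has a single burst as soon as $M\xi_1>W_1$. By dominated convergence, the expected time per cycle with $n\geq1$ customers tends to $\ell_n(\gamma)$ as $M\to\infty$. For $n\geq2$ these expected times are proportional to $P(L^{*}=n-1)$. Hence $\ell_n(\gamma)$ is decreasing in $n\geq2$.

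{\it Step 2: letting $\gamma\to0$.} Let $Q(t)$ be the number of customers in the M/GI/1 queue with arrival rate $\kappa$, started with one new customer, and $R(t)$ the remaining time of the service in progress. Let $Q_i$ be the number left behind by departure $i$, and $d_n:=\sum_{i\geq1}P(Q_i=n)$. If $\Lambda_i$ counts the arrivals during the first $i$ services, then $\Lambda_i-i\leq Q_i\leq\Lambda_i$. Markov's inequality, applied to $e^{-\Lambda_i/\kappa}$, gives
\begin{equation}\label{chernoff}
P(Q_i\leq\kappa x)\leq e^{x}b_\kappa^{\,i},\qquad b_\kappa:=e^{1/\kappa}E\left[e^{-\kappa(1-e^{-1/\kappa})B}\right].
\end{equation}
As $\kappa\to\infty$, $b_\kappa\to E[e^{-B}]<1$. Take $\kappa$ so large that $b_\kappa<1$. Then all $d_n$ are finite and $Q(t)\to\infty$ almost surely. Splitting time at $\zeta$, for $n\geq1$,
\begin{eqnarray*}
\ell_n(\gamma)&=&\int_0^\infty e^{-\gamma t}P(Q(t)=n)\,dt+E[B]\,P(Q(\zeta)>n)\\
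&&+\ \gamma\int_0^\infty e^{-\gamma t}E[R(t);\,Q(t)=n]\,dt .
\end{eqnarray*}
The jumps of $Q$ from $n$ to $n+1$ outnumber those from $n+1$ to $n$ by exactly one, so that $\kappa\int_0^\infty P(Q(t)=n)\,dt=1+d_n$. A service contributes to the last integral only if it starts with at most $n$ customers present. Given its length, the mean time that $Q$ spends at $n$ during it is at most $1/\kappa$. That integral is thus at most $E[B](1+d_0+\dots+d_n)/\kappa$. It follows that
\[\lim_{\gamma\to0}\ell_n(\gamma)=E[B]+(1+d_n)/\kappa ,\]
and so $d_n$ is decreasing in $n\geq2$.

{\it Step 3: letting $\kappa\to\infty$.} For fixed $i$, $Q_i/\kappa$ converges in probability to the sum of the first $i$ service times. By (\ref{chernoff}) and dominated convergence,
\[\sum_{n\leq\kappa x}d_n=\sum_{i\geq1}P(Q_i\leq\kappa x)\longrightarrow U_B(x)\]
at every continuity point $x>0$ of $U_B$. By Step 2, the linear interpolation of the left-hand side between the points $n/\kappa$ is concave on $[1/\kappa,\infty)$, and it has the same limit. Since $U_B$ is right continuous, it is concave on $[0,\infty)$. $\quad\Box$

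\medskip
DFR distributions have concave renewal functions (Brown \cite{br80}), but the converse is false (Yu \cite{yu}). The gap disappears when we consider all the residual lives of a distribution.

\begin{cor}\label{largest}
Let $\mathcal{C}$ be a class of distributions on $[0,\infty)$, with finite positive means, which contains the residual lives of its members. Then $L^{*}$ is d-DFR in every stable FIFO GI/GI/1 queue with NWUE interarrival times and service distribution in $\mathcal{C}$ if and only if all members of $\mathcal{C}$ are DFR.
\end{cor}
{\bf Proof:} Sufficiency is \cite[Corollary 4.2]{BS}. Conversely, let $X$ have its law in $\mathcal{C}$, let $\omega\leq\infty$ be the right end of its support, and let $B$ be its residual life at $s\in[0,\omega)$. By Theorem \ref{concave}, $U_B$ has a decreasing density $u$. The renewal equation $F_B=U_B-F_B*U_B$ shows that $F_B(t)/t\to u(0+)$ as $t\downarrow0$, and that $B$ has the density
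\[u(t)-\int_0^tu(t-v)\,dF_B(v)\leq u(t)\F_B(t)\leq u(0+)\F_B(t).\]
Thus $g:=-\log\F_X$ is locally absolutely continuous on $[0,\omega)$. At every $s$ it has a right derivative $r(s)\in[0,\infty]$, and $g'\leq r(s)$ almost everywhere on $(s,\omega)$. Hence $r$ is decreasing and $g$ is concave on $[0,\omega)$. If $\omega$ were finite, then $g(\omega-)$ would be finite and $X$ would have an atom at $\omega$, which is impossible because its residual lives have densities. So $X$ is DFR. $\quad\Box$

\begin{rem} In particular, NWUE arrivals and IMRL service times do not suffice. Theorem \ref{concave} rules out the variable $H$ of Lemma \ref{atoms}, whose renewal function has jumps. That an IMRL distribution need not have a concave renewal function was shown by Brown \cite{br81}.
\end{rem}

We finish with the arrivals in (II). The proof in \cite{BS} rests on the DFR property of $T$, and the next result identifies exactly the arrivals for which IMRL service times guarantee it.

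\begin{theorem}\label{convex}
For a strictly positive interarrival time $A$ with finite mean, the following are equivalent.
\begin{description}
\item{a)} $T$ is DFR in the FIFO GI/GI/1 queue for every IMRL service time $B\geq0$ with $0<E[B]<E[A]$.
\item{b)} $U_A$ is convex on $[0,\infty)$.
\end{description}
If they hold, then $L^{*}$ is d-DFR for every such $B$.
\end{theorem}
{\bf Proof:} Assume a). Take $a>0$ and $0<\beta<\alpha$. Let $H$ be the positive IMRL variable whose survival function is proportional to $\alpha e^{\alpha(a-t)}$ for $t<a$, and to $\beta e^{-\beta(t-a)}$, with the same factor, for $t\geq a$. Let $B$ equal $H$ with probability $\epsilon$, and $0$ otherwise. Then $B$ is IMRL.

The variable $T$ is the maximum of the random walk $Z_n$ with steps $B-A$, so we may use (\ref{ladder}) with $p=1$. As $\epsilon\to0$, term $n$ of $h(x)/\epsilon$ tends to $E[\F_H(x+S_{n+1})]$. This term is at most a constant times
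\[E[e^{\beta Z_n/2}]=\left(E[e^{\beta B/2}]\,\varphi(\beta/2)\right)^n,\]
which decays geometrically, uniformly for small $\epsilon$. By dominated convergence and 3 in Remark \ref{known},
\[\F_T(x)/\epsilon\longrightarrow\int\F_H(x+v)\,dU_A(v),\qquad x\geq0 .\]
The limit is convex in $x$, by a). Putting $x=a-t$, we find that
\[\alpha\int_{[0,t)}e^{\alpha(t-v)}\,dU_A(v)+\beta\int_{[t,\infty)}e^{-\beta(v-t)}\,dU_A(v)\]
is convex in $t\in[0,a]$, and hence in $t\geq0$, since $a$ is arbitrary. As $\beta\to0$ the second term tends to the constant $\lambda$, because $\beta\int e^{-\beta v}dU_A(v)=\beta\varphi(\beta)/(1-\varphi(\beta))\to\lambda$. So the first term is convex. Dividing it by $\alpha$ and letting $\alpha\to0$ shows that $U_A(t-)$ is convex, and b) follows.

Assume now b). Since $U_A(0)=0$ and $U_A(t)/t\to\lambda$, the right derivative of $U_A$ is $\lambda F_Y$ for some nonnegative random variable $Y$. Taking Laplace transforms, $\varphi(s)/(1-\varphi(s))=\lambda E[e^{-sY}]/s$, which means that
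\begin{equation}\label{decomp}
A=_{ST}A^{e}+Y .
\end{equation}
We also use Tak\'acs' identity \cite{ta},
\begin{equation}\label{takacs}
P(T+B-A^{e}>x)=\rho P(T+B^{e}>x),\qquad x\geq0 .
\end{equation}
(By Lindley's equation $T=_{ST}(T+B-A)_+$, both sides are equal to $\lambda\int_x^\infty[P(T+B>u)-P(T>u)]\,du$.) Lindley's equation, (\ref{decomp}) and (\ref{takacs}) give
\[P(T>x)=\rho P(T+B^{e}-Y>x),\qquad x\geq0 .\]
As $\rho<1$, this equation has a unique solution among laws on $[0,\infty)$. It is the law of the supremum in 3 of Remark \ref{known}, for the steps $B^{e}-Y$ and $p=\rho$. We can now argue as in \cite{sz86,sh}. Since $B^{e}$ is DFR, the function $h$ in (\ref{ladder}) is log-convex, so the ladder heights are DFR. By 1 in Remark \ref{known}, $T$ is DFR, which is a).

It remains to study $L^{*}$. Apply 2 in Remark \ref{known} to
\[\psi(t):=E[\F_T(A^{e}+t)]/E[\F_T(A^{e})].\]
By (\ref{little}), $P(L^{*}\geq n)$ is log-convex in $n\geq1$. For the inequality at $n=0$, note that $h(x)\geq h(0)\F_{B^{e}}(x)$, because $B^{e}$ is NWU. Given $T>0$, $T$ is the sum of a ladder height and an independent copy of $T$. Therefore, using (\ref{takacs}),
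\[\F_T(x)/\F_T(0)\geq P(T+B^{e}>x)\geq P(T+B-A^{e}>x).\]
We integrate with respect to the law of $A$ and use Lindley's equation to get $P(T>A)/\F_T(0)\geq P(T>A^{e})$. As $\F_T/\F_T(0)$ is NWU, we conclude that
\[P(L^{*}\geq2)=P(T>A^{e}+A)\geq\frac{P(T>A^{e})P(T>A)}{\F_T(0)}\geq P^2(L^{*}\geq1).\quad\Box\]

\begin{rem} Condition b) holds when $A$ is the sum of two independent exponential variables with rates $\alpha_1$ and $\alpha_2$, since then $U_A'(t)=\lambda(1-e^{-(\alpha_1+\alpha_2)t})$. Thus Theorem \ref{convex} strictly extends \cite[Theorem 5.2]{sh} and \cite[Corollary 4.3]{BS}. However, if $A$ is NWUE and satisfies b), then (\ref{decomp}) forces $Y=0$. Among positive NWUE interarrival times, a) therefore holds only for Poisson arrivals. We do not claim that b) is necessary for the conclusion about $L^{*}$.
\end{rem}

\begin{thebibliography}{99}

\bibitem{BS08} Bad\'{\i}a, F.G. \& Sang\"{u}esa, C. (2008). Preservation of reliability classes under mixtures of renewal processes. {\it Probab. Engrg. Inform. Sci.} {\bf 22}, 1--17.

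\bibitem{BS} Bad\'{\i}a, F.G. \& Sang\"{u}esa, C. (2012). The DFR property for counting processes stopped at an independent random time. arXiv:1201.2545.

\bibitem{BS12} Bad\'{\i}a, F.G. \& Sang\"{u}esa, C. (2012). On the decreasing failure rate property for general counting process. Results based on conditional interarrival times. arXiv:1209.1256.

\bibitem{br80} Brown, M. (1980). Bounds, inequalities, and monotonicity properties for some specialized renewal processes. {\it Ann. Probab.} {\bf 8}, 227--240.

\bibitem{br81} Brown, M. (1981). Further monotonicity properties for specialized renewal processes. {\it Ann. Probab.} {\bf 9}, 891--895.

\bibitem{ds} de Smit, J.H.A. (1983). The queue GI/M/s with customers of different types or the queue GI/H$_m$/s. {\it Adv. Appl. Probab.} {\bf 15}, 392--419.

\bibitem{fe} Feller, W. (1971). {\it An Introduction to Probability Theory and Its Applications}, Vol. II, 2nd edition. Wiley, New York.

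\bibitem{hn} Haji, R. \& Newell, G.F. (1971). A relation between stationary queue and waiting time distributions. {\it J. Appl. Probab.} {\bf 8}, 617--620.

\bibitem{kw} Kiefer, J. \& Wolfowitz, J. (1955). On the theory of queues with many servers. {\it Trans. Amer. Math. Soc.} {\bf 78}, 1--18.

\bibitem{mo} Marshall, A.W. \& Olkin, I. (2007). {\it Life Distributions}. Springer, New York.

\bibitem{sh} Shanthikumar, J.G. (1988). DFR property of first-passage times and its preservation under geometric compounding. {\it Ann. Probab.} {\bf 16}, 397--406.

\bibitem{sz86} Szekli, R. (1986). On the concavity of the waiting-time distribution in some GI/G/1 queues. {\it J. Appl. Probab.} {\bf 23}, 555--561.

\bibitem{sz87} Szekli, R. (1987). On the complete monotonicity of the waiting time density in some GI/G/k systems. {\it Queueing Systems} {\bf 1}, 401--406.

\bibitem{ta} Tak\'acs, L. (1963). The limiting distribution of the virtual waiting time and the queue size for a single-server queue with recurrent input and general service times. {\it Sankhy\=a Ser. A} {\bf 25}, 91--100.

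\bibitem{wh} Whitt, W. (2000). The impact of a heavy-tailed service-time distribution upon the M/GI/s waiting-time distribution. {\it Queueing Systems} {\bf 36}, 71--87.

\bibitem{yu} Yu, Y. (2010). Concave renewal functions do not imply DFR inter-renewal times. arXiv:1009.2463.

\end{thebibliography}

\end{document}
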